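\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Common Noise Can Destroy the Dimension-Free Rate of Particle Approximations in Mean Field Control}
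\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of $n$-particle value functions for nonconvex mean field control problems whose drift and rewards depend on the law through finitely many smooth moments. Without common noise, we prove that the error is $O(n^{-1/2}\log n)$ in every dimension, for bounded Lipschitz coefficients and a controlled, possibly degenerate, law-independent volatility. The logarithm disappears when only the terminal reward depends on the law. We then show that an arbitrarily small, additive, one-dimensional common noise can destroy this rate. For every $m\geq5$ we construct a problem in dimension $m+4$ whose error is $n^{-2/m+o(1)}$. Its coefficients are $C^\infty$, its only interaction is one terminal variance, and its only idiosyncratic randomness is the initial sample, drawn from a bounded subset of an $m$-dimensional subspace. Among smooth problems with idiosyncratic randomness of this kind, no slower exponent is possible. The construction uses the common noise as the public coins of an interactive proof.
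\end{abstract}

\section{Introduction}
The aim of this paper is to decide whether a common noise affects the speed of the finite-dimensional approximation of second order Hamilton-Jacobi-Bellman (HJB) equations in the Wasserstein space. Under the assumptions of Section 2.2, we consider
\begin{align}\label{HJB}
\left\{\begin{aligned}
&-\partial_tu(t,\mu)=\frac12\tr\Big[\sigma^0(t)[\sigma^0(t)]^\top\mathcal{H}u(t,\mu)\Big]
+\int_{\R^d}\sup_{a\in A}\Big\{f(t,x,\mu(\phi),a)\\
&\qquad+b(t,x,\mu(\phi),a)\cdot\partial_\mu u(t,\mu)(x)
+\frac12\tr\big[(\sigma\sigma^\top)(t,x,a)\partial_x\partial_\mu u(t,\mu)(x)\big]\Big\}\mu(dx);\\
&u(T,\mu)=\int_{\R^d}g(x,\mu(\phi))\,\mu(dx).
\end{aligned}\right.
\end{align}
Here $\mu(\phi)=\int\phi\,d\mu\in\R^r$ is a vector of moments, and $\mathcal Hu$ is the Hessian of $u$ along translations of $\mu$, as in \cite{BEZ1}. This is the equation of Cheung, Tai and Qiu \cite{CTQ} when the measure enters through finitely many moments. It is associated with the maximization of
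\begin{equation}\label{payoff}
J(\alpha):=\E\Big[\int_0^Tf(t,X_t,\theta_t,\alpha_t)\,dt+g(X_T,\theta_T)\Big],\qquad \theta_t=\E\big[\phi(X_t)\,\big|\,W^0\big],
\end{equation}
for the state
\begin{equation}\label{dynamics}
dX_t=b(t,X_t,\theta_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t+\sigma^0(t)\,dW^0_t,\qquad X_0\sim\mu .
\end{equation}
We write $v(\mu)$ for the optimal value. Let $\ov_n(\ox)$ be the value for a planner who observes and controls $n$ particles started at $\ox=(x^1,\ldots,x^n)$, and put
\begin{equation}\label{vn}
v_n(\mu):=\int_{\R^{dn}}\ov_n(\ox)\,\mu(dx^1)\cdots\mu(dx^n).
\end{equation}

\noindent Regularized versions of \eqref{vn} are the main tool in the viscosity theory of Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}, of \cite{CTQ}, and of Bayraktar, Cheung, Ekren, Qiu, Tai and Zhang \cite{BCEQTZ}; see \cite{BEHZ,BEZ1,DJS,ZTZ} for other approaches to comparison. A guiding observation in \cite{BEZ1,CTQ,DJS} is that an additive common noise contributes only the finite-dimensional operator $\mathcal H$. One might therefore expect it to have no effect on the order of $v_n-v$. The convergence used in \cite{CTQ} comes from the limit theory of Lacker \cite{Lacker} and of Djete, Possama\"i and Tan \cite{DPT}, which gives no rate.
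\\[4pt]
The known rates fall into two groups. For data that are Lipschitz in a Wasserstein distance, the exponents deteriorate with the dimension. We refer to Cardaliaguet, Daudin, Jackson and Souganidis \cite{CDJS}, Bayraktar, Ekren and Zhang \cite{BEZ2}, and Cecchin, Daudin, Jackson and Martini \cite{CDJM}, all of which allow a common noise. Such a deterioration is unavoidable even without control, since the reward may itself be a Wasserstein distance. For smoother problems there are dimension-free rates. Germain, Pham and Warin \cite{GPW} obtain $1/n$ when the HJB equation has a smooth solution, and Cecchin \cite{Cecchin} obtains $n^{-1/2}$ on a finite state space. The closest result to ours is due to Daudin, Delarue and Jackson \cite{DDJ}. They prove the rate $n^{-1/2}$ for nonconvex problems on the torus with costs that are Lipschitz and semiconcave in a negative Sobolev space. They assume a constant nondegenerate idiosyncratic volatility and no common noise, and their proof relies on parabolic smoothing.
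\\[4pt]
Our contribution is to separate the roles of the two noises. Our first result, Theorem \ref{thm free}, shows that parabolic smoothing is not needed. If $\sigma^0=0$, then for bounded Lipschitz coefficients, with a volatility that may be controlled and degenerate,
\[
|\ov_n(\ox)-v(\hmu^{\ox})|+|v_n(\mu)-v(\mu)|\leq C\sqrt{r/n}\,\log n ,
\]
where $\hmu^{\ox}$ is the empirical measure. There is no logarithm if only $g$ depends on the law. Our main result, Theorem \ref{thm curse}, shows that this fails once $\sigma^0\neq0$. For each $m\geq5$ there is a problem in dimension $m+4$ with $C^\infty$ coefficients, $\sigma=0$ and $r=1$, in which the only interaction is the terminal variance of one observable, such that
\[
v_n(\mu)-v(\mu)=n^{-2/m+o(1)} .
\]
This holds for every compactly supported, absolutely continuous initial law on a certain $m$-dimensional subspace, and for every positive intensity of a one-dimensional common noise. The lower bound also holds from a deterministic initial state, with a degenerate idiosyncratic Brownian noise. When $\sigma=0$ and the initial law has bounded support in an $m$-dimensional subspace, $2/m$ is the worst exponent that coefficients of class $C^2$ in $x$ can produce (Theorem \ref{thm sharp}). With Lipschitz coefficients the worst exponent is $1/m$, so that a single variance is then as bad as a Wasserstein distance. Finally, no other uniformly bounded kernels in \eqref{vn} restore a dimension-free rate (Corollary \ref{cor kernels}). We do not settle the case in which a common noise is combined with a uniformly elliptic idiosyncratic noise.
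\\[4pt]
The starting point is a formula for $v(\mu)$ as a sup-inf of affine functions of $\mu$, indexed by a flow of moments and a Lagrange multiplier. It is in the spirit of Whittle's relaxation \cite{Whittle}. Without common noise the indices are Lipschitz paths, which form a small set, and we control the planner's advantage by chaining over them. The gradients of the underlying value functions need not be continuous in the index. We replace this continuity by a bound on quadratic variations.
\\[4pt]
With common noise the indices are random, and we use this to make the population solve a quantization problem. Space is cut into $2^L$ cubes, the population may place one centre in each cube, and each particle pays its squared distance to a centre. A sample of $n\ll2^L$ particles pays much less than a continuum. The difficulty is to force the particles of each cube to name the same centre, that is, to enforce $2^L$ constraints through one variance. For this we borrow the round-by-round reduction of the sum-check protocol of Lund, Fortnow, Karloff and Nisan \cite{LFKN}, applied to a multilinear extension as in Babai, Fortnow and Lund \cite{BFL}. The common noise supplies the verifier's challenges; the link between control under uncertainty and games with public coins goes back to Papadimitriou \cite{Pap}. The protocol needs only about $\log n$ rounds and a power of $\log n$ memory states. This is why all values of $n$ can be served by one $C^\infty$ problem.
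\\[4pt]
The rest of the paper is arranged as follows. Section 2 gives the setting, the assumptions and two known estimates. Section 3 proves the dual formula and the elementary bounds. Section 4 contains the martingale estimates for $\sigma^0=0$. Section 5 constructs the problem with common noise. The convergence rates are stated and proved in Section 6.

\section{Preliminary}
\subsection{Probabilistic Setting and Notations}
We work on a product space $\Omega^0\times\Omega^1$. The first factor carries a $d$-dimensional Brownian motion $W^0$, the common noise. The second carries three independent objects: an initial state $\xi$ with law $\mu\in\mathcal P_2(\R^d)$, a uniform variable $U$ on $[0,1]$, and a $d$-dimensional Brownian motion $W$. Expectation over the second factor is denoted by $\E^1$. For the particle system we take independent copies $(\xi^i,U^i,W^i)$ and the same $W^0$.

We write $\mu(\psi)=\int\psi\,d\mu$ and $\hmu^{\ox}=\frac1n\sum_i\delta_{x^i}$, and we let $\hmu^n$ be the empirical measure of $\xi^1,\ldots,\xi^n$. The class $C_b^l$ consists of the functions that are bounded and continuous together with their derivatives up to order $l$. The letters $C,c$ denote positive constants that may change from line to line.

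\subsection{Assumptions and the Control Problems}
Let $A$ be a compact subset of a Euclidean space.
\begin{assumption}\textbf{\textup{(A).}}
There is a constant $K$ such that:
\begin{enumerate}[(1).]
\item $\phi\in C_b^3(\R^d;\R^r)$, and the Euclidean norms of $\phi$ and of its derivatives up to order three are at most $K$;
\item the functions $b(t,x,\theta,a)$, $\sigma(t,x,a)$, $\sigma^0(t)$, $f(t,x,\theta,a)$ and $g(x,\theta)$, where $\theta\in\R^r$, are continuous and bounded by $K$. They are Lipschitz in $(x,\theta)$ and $\frac12$-H\"older in $t$ with constant $K$.
\end{enumerate}
\end{assumption}
\noindent In Sections 3, 4 and 6.1, constants depend only on $K$, $T$ and $d$, and in particular not on $r$.

A control is an $A$-valued process $\alpha$ given by a Borel function of $(t,\xi,U,W,W^0)$ that is nonanticipative in $(W,W^0)$. We denote by $(X^\alpha,\theta^\alpha)$ the solution of \eqref{payoff}--\eqref{dynamics} with $X_0=\xi$, and set $v(\mu):=\sup_\alpha J(\alpha)$.

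A control $(\alpha^1,\ldots,\alpha^n)$ for the particle system may depend, nonanticipatively, on $W^0$ and on all the $(U^i,W^i)$. The states solve
\begin{equation}\label{particles}
dX^i_t=b(t,X^i_t,\hth_t,\alpha^i_t)\,dt+\sigma(t,X^i_t,\alpha^i_t)\,dW^i_t+\sigma^0(t)\,dW^0_t,\qquad
\hth_t:=\frac1n\sum_{j=1}^n\phi(X^j_t),
\end{equation}
with $X^i_0=x^i$. The realized reward is
\[
\Pi:=\frac1n\sum_{i=1}^n\Big[\int_0^Tf(t,X^i_t,\hth_t,\alpha^i_t)\,dt+g(X^i_T,\hth_T)\Big],
\]
and $\ov_n(\ox)$ is the supremum of $\E\Pi$. The function $v_n$ is defined by \eqref{vn}. If the particles start from $\xi^1,\ldots,\xi^n$ and the control also depends on these variables, then conditioning on them gives $\E\Pi\leq v_n(\mu)$.

\begin{remark}
Assumption (A) implies Assumption (A*) of \cite{CTQ}, and $U$ plays the role of the initial randomization used there. Our proofs use the control problems only, and no result on viscosity solutions of \eqref{HJB}.
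\end{remark}

\subsection{Two Known Estimates}
The first estimate is Dudley's entropy bound \cite[Chapter 5]{Wainwright}, together with the entropy estimates of Kolmogorov--Tikhomirov and Bronshtein \cite[Section 2.7]{VW}.
\begin{lemma}\label{lem dudley}
Let $\mathcal F$ be a class of continuous functions, bounded by $K$ on a set that carries $\mu$. Let $H(\delta)$ be the logarithm of its $\delta$-covering number for the supremum norm on this set. Then
\[
\E\sup_{\psi\in\mathcal F}|\hmu^n(\psi)-\mu(\psi)|\leq C\inf_{0\leq\delta_0\leq K}\Big\{\delta_0+\frac1{\sqrt n}\int_{\delta_0}^{2K}\sqrt{1+H(\delta)}\,d\delta\Big\}.
\]
For uniformly bounded, uniformly Lipschitz functions on a ball of $\R^m$, one has $H(\delta)\leq C\delta^{-m}$. If they are also convex, then $H(\delta)\leq C\delta^{-m/2}$.
\end{lemma}
\noindent The second is Krylov's approximation by smooth supersolutions; see \cite[Section 2]{Krylov} and \cite{BJ}. The approximation is a mollification of the Lipschitz value function of a problem with shaken coefficients, which gives the gradient bound.
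\begin{lemma}\label{lem krylov}
Let $u$ be the value function of a standard maximization problem on $[0,T]\times\R^d$, with generators $\mathcal L^a_t$, $a\in A$, and running reward $F$. Suppose that the drift, the volatility and the rewards are continuous and bounded by $K$, and are Lipschitz in $x$ and $\frac12$-H\"older in $t$ with constant $K$. For every $\delta\in(0,1]$ there is $\widetilde u\in C_b^{1,2}([0,T]\times\R^d)$ such that
\[
|\widetilde u-u|\leq\delta,\qquad|\partial_x\widetilde u|\leq C(K,T,d),\qquad
\partial_t\widetilde u+\mathcal L_t^a\widetilde u+F(\cdot,\cdot,a)\leq0\quad\text{for all }a\in A .
\]
\end{lemma}

\section{Basic Properties}
In this section $\sigma^0$ is arbitrary. Put $\iota=0$ if $b$ and $f$ do not depend on $\theta$, and $\iota=1$ otherwise. For a path $\eta$ in $\R^r$, let
\[
|\eta|_*:=|\eta_T|+\iota\int_0^T|\eta_t|\,dt .
\]
A \emph{flow} is a bounded continuous process $\theta$ in $\R^r$ adapted to $W^0$. Let $X^{\theta,\alpha}$ and $J^\theta(\alpha)$ be the state and the expected reward obtained when the flow $\theta$ is prescribed in \eqref{payoff}--\eqref{dynamics}. We set $\vartheta^{\theta,\alpha}_t:=\E^1\phi(X^{\theta,\alpha}_t)$.

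\begin{lemma}\label{lem freeze}
Suppose that Assumption (A) holds. There is a constant $\Lambda$ such that, for every flow $\theta$ and every control $\alpha$,
\[
|J(\alpha)-J^\theta(\alpha)|\leq\Lambda\,\E|\vartheta^{\theta,\alpha}-\theta|_* .
\]
\end{lemma}
\begin{proof}
Fix the path of $W^0$ and let $e_t:=(\E^1|X^\alpha_t-X^{\theta,\alpha}_t|^2)^{1/2}$. We have $|\theta^\alpha_t-\theta_t|\leq Ce_t+|\vartheta^{\theta,\alpha}_t-\theta_t|$. The common noise cancels in the difference of the two equations, so
\[
e_t^2\leq C\int_0^te_s^2\,ds+C|\vartheta^{\theta,\alpha}-\theta|_*^2 .
\]
Gr\"onwall's inequality and the Lipschitz continuity of $f$ and $g$ give the result.
\end{proof}

\noindent Let $\mathcal D$ be the set of $W^0$-measurable random Lipschitz paths $\lambda$ in $\R^r$ with $|\lambda_T|\leq\Lambda$ and $|\dot\lambda|\leq\iota\Lambda$. They need not be adapted. Define
\[
(\lambda|\eta):=\lambda_T\cdot\eta_T-\int_0^T\dot\lambda_t\cdot\eta_t\,dt,
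\]
and
\begin{align*}
\psi_{\theta,\lambda}(x)&:=\sup_\alpha\big\{J^\theta(\alpha)+\E(\lambda|\vartheta^{\theta,\alpha})\big\}\quad\text{for the initial state }\xi=x,\\
\Psi(\theta,\lambda,\mu)&:=\mu(\psi_{\theta,\lambda})-\E(\lambda|\theta).
\end{align*}
The expression in braces is bounded and Lipschitz in $x$, uniformly in $(\theta,\lambda,\alpha)$. Hence so is $\psi_{\theta,\lambda}$.

\begin{prop}[Dual Representation]\label{prop dual}
Suppose that Assumption (A) holds. Let $\Theta$ be any set of flows that contains $\theta^\alpha$ for every control and every initial law. Then
\begin{equation}\label{dual}
v(\mu)=\sup_{\theta\in\Theta}\min_{\lambda\in\mathcal D}\Psi(\theta,\lambda,\mu).
\end{equation}
In particular,
\begin{equation}\label{dual lip}
|v(\nu)-v(\mu)|\leq\sup_{(\theta,\lambda)\in\Theta\times\mathcal D}|\nu(\psi_{\theta,\lambda})-\mu(\psi_{\theta,\lambda})| .
\end{equation}
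\end{prop}
\begin{proof}
Fix $\theta$. For $\xi$ with law $\mu$,
\[
\Psi(\theta,\lambda,\mu)=\sup_\alpha\big\{J^\theta(\alpha)+\E(\lambda|\vartheta^{\theta,\alpha}-\theta)\big\}.
\]
Indeed, one inequality follows by conditioning on $\xi$. For the other, paste nearly optimal controls over a countable partition of $\R^d$ into small sets and use the uniform Lipschitz bound.

The set of pairs $(J^\theta(\alpha),\vartheta^{\theta,\alpha})$ is convex. To combine $\alpha$ and $\alpha'$ with weights $s$ and $1-s$, use $\alpha$ with $U/s$ in place of $U$ on $\{U<s\}$, and use $\alpha'$ with $(U-s)/(1-s)$ otherwise. Through $(\lambda_T,\dot\lambda)$, the set $\mathcal D$ is convex and weak-$*$ compact in a product of $L^\infty$ spaces, and the expression in braces is affine and continuous in $\lambda$. The minimax theorem \cite{Fan} yields
\[
\min_{\lambda\in\mathcal D}\Psi(\theta,\lambda,\mu)=\sup_\alpha\big\{J^\theta(\alpha)-\Lambda\,\E|\vartheta^{\theta,\alpha}-\theta|_*\big\}.
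\]
By Lemma \ref{lem freeze}, the right-hand side is at most $v(\mu)$. For $\theta=\theta^\alpha$ it is at least $J(\alpha)$. This proves \eqref{dual}, and \eqref{dual lip} follows.
\end{proof}

\begin{prop}\label{prop easy}
Suppose that Assumption (A) holds. Then:
\begin{enumerate}[(1).]
\item $\ov_n(\ox)\geq v(\hmu^{\ox})-Cn^{-1/2}$ and $v_n(\mu)\geq v(\mu)-Cn^{-1/2}$;
\item if $\sigma=0$, then $\ov_n(\ox)\leq v(\hmu^{\ox})$.
\end{enumerate}
\end{prop}
\begin{proof}
(1). Let $\alpha$ be a control for the initial law $\hmu^{\ox}$. Particle $i$ uses $\alpha$ with $(x^i,U^i,W^i)$ in place of $(\xi,U,W)$. Let $\widetilde X^i$ be its state when the flow $\theta^\alpha$ is prescribed. Given $W^0$, the $\widetilde X^i$ are independent, and the conditional mean of $\frac1n\sum_i\phi(\widetilde X^i_t)$ is $\theta^\alpha_t$. This average is therefore within $Cn^{-1/2}$ of $\theta^\alpha_t$ in $L^2$. Gr\"onwall's inequality gives
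\[
\E|X^i_t-\widetilde X^i_t|^2+\E|\hth_t-\theta^\alpha_t|^2\leq C/n ,
\]
whence $\E\Pi\geq J(\alpha)-Cn^{-1/2}$. The same argument with $\xi^i$ in place of $x^i$ gives the second inequality.

(2). When $\sigma=0$, the variables $(U^i,W^i)$ enter only through the controls. By conditioning on them, we may restrict the planner to controls depending on $W^0$ alone. Let $\xi$ have law $\hmu^{\ox}$, and use $U$ to draw an index $I$ uniformly from $\{i:x^i=\xi\}$. Then $I$ is uniform on $\{1,\ldots,n\}$, the process $X^I$ solves \eqref{dynamics} with control $\alpha^I$, and $J(\alpha^I)=\E\Pi$.
\end{proof}

\section{Uniform Martingale Estimates}
Throughout this section, Assumption (A) holds and $\sigma^0=0$. By conditioning, controls that depend on $W^0$ do no better than those that do not. We therefore drop $W^0$, and flows and multipliers become deterministic. Put
\[
\mathcal L^{\theta,a}_t:=b(t,x,\theta,a)\cdot\partial_x+\frac12\tr\big[(\sigma\sigma^\top)(t,x,a)\partial^2_{xx}\big].
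\]
Let $C_0$ bound $|\phi|$ and $|\mathcal L_t^{\theta,a}\phi|$. In Proposition \ref{prop dual} we take for $\Theta$ the set of $C_0$-Lipschitz paths with $|\theta_0|\leq C_0$.

We equip $\mathcal K:=\Theta\times\mathcal D$ with the pseudometric $|\theta-\theta'|_*+\|\lambda-\lambda'\|_\infty$. For $\delta\in(0,1]$, the logarithm of its $\delta$-covering number satisfies
\begin{equation}\label{entropy}
H(\delta)\leq Cr/\delta\quad\text{if }\iota=1,\qquad H(\delta)\leq Cr\log(2/\delta)\quad\text{if }\iota=0 .
\end{equation}
To see this, follow a Lipschitz path on a time grid of mesh $c\delta$. There are $(C/\delta)^r$ choices for the first point and $C^r$ for each later one. If $\iota=0$, only $(\theta_T,\lambda_T)$ matters.

For $\kappa=(\theta,\lambda)\in\mathcal K$, let $u_\kappa(t,x)$ be the value function of the standard problem with generators $\mathcal L_t^{\theta_t,a}$, terminal reward $g(x,\theta_T)$ and running reward
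\[
F_\kappa(t,x,a):=f(t,x,\theta_t,a)+\lambda_t\cdot\mathcal L_t^{\theta_t,a}\phi(x).
\]
For Lipschitz $\eta$ we have $(\lambda|\eta)=\lambda_0\cdot\eta_0+\int_0^T\lambda_t\cdot\dot\eta_t\,dt$. It\^o's formula and the stability of the state equation then give
\begin{equation}\label{u kappa}
\psi_\kappa=u_\kappa(0,\cdot)+\lambda_0\cdot\phi,\qquad
\|u_\kappa-u_{\kappa'}\|_\infty\leq C\big(|\theta-\theta'|_*+\|\lambda-\lambda'\|_\infty\big).
\end{equation}
Put $\delta_*:=\sqrt{r/n}$, and assume that $\delta_*\leq c_0$ for a small constant $c_0$. For each $\kappa$, let $\widetilde u_\kappa$ be given by Lemma \ref{lem krylov} with $\delta=\delta_*$. Fix $\ox$ and a control of the particle system \eqref{particles}, and define
\[
M^{\kappa,i}_t:=\int_0^t\partial_x\widetilde u_\kappa(s,X^i_s)\cdot\sigma(s,X^i_s,\alpha^i_s)\,dW^i_s,\qquad
M^\kappa:=\frac1n\sum_{i=1}^nM^{\kappa,i}.
\]
The $W^i$ are independent, so $\langle M^\kappa\rangle_T\leq C/n$. The next lemma shows that two of these martingales are close as soon as the functions are close, whatever their gradients.

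\begin{lemma}\label{lem qv}
If $\|\widetilde u_\kappa-\widetilde u_{\kappa'}\|_\infty\leq\delta$ for some $\delta>0$, then
\[
\PP\big(\langle M^\kappa-M^{\kappa'}\rangle_T>C\delta/n\big)\leq e^{-cn}.
\]
\end{lemma}
\begin{proof}
The supersolution inequality and the bounds on $F_\kappa$, $b$ and $\partial_x\widetilde u_\kappa$ give $(\partial_t+\mathcal L_t^{\theta,a})\widetilde u_\kappa\leq C_1$ for all $\theta\in\R^r$ and $a\in A$. Hence
\[
\widetilde u_\kappa(t,X^i_t)=\widetilde u_\kappa(0,x^i)+C_1t-S^{\kappa,i}_t+M^{\kappa,i}_t,
\]
where $S^{\kappa,i}$ is nondecreasing and starts from zero. Since $\widetilde u_\kappa$ is bounded, $S^{\kappa,i}_T\leq C+M^{\kappa,i}_T$.

Let $D^i_t:=(\widetilde u_\kappa-\widetilde u_{\kappa'})(t,X^i_t)$, so that $|D^i|\leq\min(\delta,C)$. It\^o's formula for $(D^i)^2$ gives
\[
\langle D^i\rangle_T\leq C\delta+2\delta\big(S^{\kappa,i}_T+S^{\kappa',i}_T\big)-2\int_0^TD^i_t\,d(M^{\kappa,i}-M^{\kappa',i})_t .
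\]
Averaging over $i$, we obtain
\[
n\langle M^\kappa-M^{\kappa'}\rangle_T=\frac1n\sum_i\langle D^i\rangle_T\leq C\delta+\delta\,\Xi_T,
\]
where
\[
\Xi:=2M^\kappa+2M^{\kappa'}-\frac2n\sum_i\int_0^\cdot\frac{D^i_t}{\delta}\,d(M^{\kappa,i}-M^{\kappa',i})_t .
\]
This is a continuous martingale with $\langle\Xi\rangle_T\leq C/n$. The exponential martingale inequality gives $\PP(\Xi_T>1)\leq e^{-cn}$.
\end{proof}

\begin{prop}\label{prop chain}
If $c_0$ is small enough, there is a finite deterministic $\delta_*$-net $\mathcal K_*$ of $\mathcal K$ such that
\[
\E\max_{\kappa\in\mathcal K_*}|M^\kappa_T|\leq C\delta_*(\log n)^\iota .
\]
\end{prop}
\begin{proof}
Let $j_*$ be the smallest integer with $2^{-j_*}\leq\delta_*$. For $0\leq j\leq j_*$, let $\mathcal K_j$ be a $2^{-j}$-net of minimal size, and put $\mathcal K_*:=\mathcal K_{j_*}$. Link each $\kappa\in\mathcal K_j$, $j\geq1$, to a nearest $\kappa'\in\mathcal K_{j-1}$. By \eqref{u kappa}, $\|\widetilde u_\kappa-\widetilde u_{\kappa'}\|_\infty\leq C2^{-j}$.

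Let $G$ be the event that $\langle M^\kappa-M^{\kappa'}\rangle_T\leq C2^{-j}/n$ for every link of every level $j$. On $G$, each of these martingales agrees with its version stopped when its bracket exceeds this bound. The stopped martingale is sub-Gaussian with variance factor $C2^{-j}/n$. The maximal inequality for finitely many sub-Gaussian variables and \eqref{entropy} give
\[
\E\Big[\mathbf 1_G\max_{\kappa\in\mathcal K_*}|M_T^\kappa|\Big]\leq C\sum_{j=0}^{j_*}\sqrt{\frac{2^{-j}(1+H(2^{-j}))}{n}}\leq C\delta_*(\log n)^\iota .
\]
The nets have at most $e^{Cr/\delta_*}=e^{C\delta_*n}$ points in total. Thus $\PP(G^c)\leq e^{C\delta_*n-cn}$ by Lemma \ref{lem qv}, and $\E\max_{\mathcal K_*}|M_T^\kappa|^2\leq Ce^{C\delta_*n}$. For $c_0$ small, the Cauchy--Schwarz inequality bounds the contribution of $G^c$ by $Ce^{-cn/4}\leq C\delta_*$.
\end{proof}

\section{Construction of the Problem with Common Noise}
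Fix an integer $m\geq3$, an exponent $\gamma\in\{1,2\}$ and a noise intensity $\varepsilon>0$. We take $T=2$, $d=m+4$, and write the state as
\[
x=(p,y,w,z)\in\R^m\times\R^2\times\R\times\R .
\]
The coordinate $p$ is a position, and $y=(y^{(1)},y^{(2)})$ is a memory that the particle moves freely. The coordinates $w$ and $z$ are driven by the common noise. The first produces challenges, and the second selects a level $k$. We define the objects of level $k$ for all $k\geq k_0$, where $k_0$ is large and depends only on $m$, and we often omit $k$ from the notation.

\subsection{The Protocol}
Put $L:=mk$. Let $R$ be the smallest power of two with $R\geq k$, and let $\F$ be the field with $q:=R^m$ elements. Let $\Delta_1,\ldots,\Delta_L$ list the vectors of $\R^m$ having one coordinate in $\{2^{-1},\ldots,2^{-k}\}$ and all others zero. The cubes
\[
Q_\beta:=\sum_{j=1}^L\beta_j\Delta_j+[0,2^{-k})^m,\qquad\beta\in\{0,1\}^L,
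\]
partition $[0,1)^m$. Fix a bijection $\Delta_0$ from $\F$ onto $2^{-k}R^{-1}\{0,\ldots,R-1\}^m$. The possible centres of $Q_\beta$ are the points
\[
\pi(\beta,e):=\Delta_0(e)+\sum_{j=1}^L\beta_j\Delta_j\in Q_\beta,\qquad e\in\F .
\]
A particle first announces a claim $e_0\in\F$. In round $j=1,\ldots,L$, it announces a bit $\beta_j\in\{0,1\}\subset\F$ and a slope $s_j\in\F$. It then receives a common challenge $c_{2j+1}\in\F$ and must replace its claim by
\begin{equation}\label{update}
e_j=e_{j-1}+s_j(c_{2j+1}-\beta_j).
\end{equation}
We record these rules in a layered graph with layers
\[
V_0:=\{o\},\qquad V_{2j+1}:=\F\quad(0\leq j\leq L),\qquad V_{2j}:=\F\times\{0,1\}\times\F\quad(1\leq j\leq L).
\]
Step $i$ has a set $E_i(c)\subset V_{i-1}\times V_i$ of legal edges for each challenge $c$, and a displacement $D_i:V_i\to\R^m$:
\begin{center}
\begin{tabular}{lll}
step&legal edges&displacement\\ \hline
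$i=1$&$o\to e$&$D_1(e)=\Delta_0(e)$\\
$i=2j$&$e\to(e,\beta,s)$&$D_{2j}(e,\beta,s)=\beta\Delta_j$\\
$i=2j+1\geq3$&$(e,\beta,s)\to e+s(c-\beta)$&$D_{2j+1}=0$
\end{tabular}
\end{center}
Along a legal path the displacements add up to $\pi(\beta,e_0)$.

\subsection{The Coefficients}
Fix a nonnegative $\omega\in C_c^\infty((0,1))$ with integral one. For an interval $I$ with left endpoint $t_I$, put $\omega_I(t):=|I|^{-1}\omega((t-t_I)/|I|)$. Let $t_i:=2-1/(i+1)$ for $i\geq0$. Step $i\geq1$ occupies $[t_{i-1},t_i]$, which we cut into four consecutive equal intervals $I_i^1,\ldots,I_i^4$. These times do not depend on $k$. We use two scales,
\[
h=h_k:=\exp(-k^{1/3}),\qquad\ell=\ell_k:=\exp(-k^{1/2}).
\]

\noindent{\bf The common noise.} Let $B$ be the first component of $W^0$. We choose $\sigma^0$ so that it acts only on $(w,z)$, by
\begin{equation}\label{noise}
dz_t=\varepsilon\,\omega_{[0,1/4]}(t)\,dB_t,\qquad dw_t=\varepsilon\sum_{i\geq1}e^{-i^{1/4}}\omega_{I_i^1}(t)\,dB_t .
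\end{equation}
Number the elements of $\F$ by $0,\ldots,q-1$. The challenge $c_i$ of step $i$ is the element numbered $\lfloor w_{t_i}/h\rfloor$ modulo $q$. It is known at the end of $I^1_i$. For the element $c$ numbered $l$, choose a smooth $qh$-periodic function $\chi^c:\R\to[0,1]$ such that, modulo $qh$, it is supported in $h(l,l+1)$ and equals one on $h[l+k^{-2},l+1-k^{-2}]$. We call step $i$ \emph{clear} if $\chi^{c_i}(w_{t_i})=1$.
\\[4pt]
{\bf The rails.} Number the vertices of each layer by distinct integers $\#\bv\in[0,2q^2]$, with $\#o=0$. Place $\bv\in V_i$ at
\[
y(\bv):=(h\,\#\bv,0)\quad\text{for odd }i,\qquad y(\bv):=(0,h\,\#\bv)\quad\text{for even }i .
\]
Let $\tau_i$ be the continuous function on $[t_{i-1},t_i]$ that is affine on each quarter, and equals $0$ on $I^1_i$, $\frac12$ on $I_i^3$ and $1$ at $t_i$. For $t$ in step $i\leq2L+1$, put
\[
\mathcal T_t:=\big\{(1-\tau_i(t))\,y(\bv)+\tau_i(t)\,y(\bv'):(\bv,\bv')\in V_{i-1}\times V_i\big\}.
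\]
Put also $\mathcal T_t:=\R^2$ for $t\leq3/4$, $\mathcal T_t:=\{0\}$ for $3/4<t\leq1$, and $\mathcal T_t:=y(V_{2L+1})$ for $t\geq t_{2L+1}$. After time $3/4$ the points of $\mathcal T_t$ move at speed at most $Cq^2k^2h$. We choose $k_0$ so that this speed is at most $1$ and $2q^2h\leq1/2$.

Let $\mathcal T:=\{(t,y):y\in\mathcal T_t\}$. By mollifying an indicator function, we obtain a smooth $\chi_{\mathcal T}:\R\times\R^2\to[0,1]$ that vanishes on $\mathcal T$ and equals one at distance at least $h/200$ from $\mathcal T$.

For $(\bv,\bv')\in V_{i-1}\times V_i$, let $\chi_{\bv\bv'}:\R^2\to[0,1]$ be a smooth bump centred at $\frac12(y(\bv)+y(\bv'))$. It equals one on the ball of radius $h/50$ and is supported in the open ball of radius $h/4$. Within a step, these supports are disjoint. All the cut-off functions above can be chosen with derivatives of order $l$ bounded by $C_l(k^2/h)^l$.
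\\[4pt]
{\bf The drift and the rewards.} Let $|p|_{\mathbb T}$ be the distance from $p$ to $\mathbb Z^m$ in the maximum norm. Put $\Phi_1(p):=|p|_{\mathbb T}$ and $\Phi_2(p):=\sum_{l=1}^m\sin^2(\pi p^{(l)})$, so that
\begin{equation}\label{Phi}
|p|^\gamma_{\mathbb T}\leq\Phi_\gamma(p)\leq C|p|^\gamma_{\mathbb T}.
\end{equation}
The data of level $k$ are
\begin{align*}
b_k(t,y)&:=-\ell\sum_{i=1}^{2L+1}\omega_{I_i^3}(t)\sum_{(\bv,\bv')}\chi_{\bv\bv'}(y)\,D_i(\bv'),\\
f_k(t,y,w)&:=-\ell\,\chi_{\mathcal T}(t,y)-\ell\sum_{i=1}^{2L+1}\omega_{I_i^3}(t)\sum_{c\in\F}\chi^c(w)\sum_{(\bv,\bv')\notin E_i(c)}\chi_{\bv\bv'}(y),\\
g_k(p)&:=-\exp(-k^{2/3})\,\Phi_\gamma(p/\ell),
\end{align*}
where $(\bv,\bv')$ ranges over $V_{i-1}\times V_i$. Thus a particle pays for leaving the rails, for using an illegal edge, and for the final distance of $p$ from the lattice $\ell\mathbb Z^m$.

Let $Z_k$ be the middle third of $(1/(k+1),1/k)$. Choose a smooth $\zeta_k:\R\to[0,1]$ supported in $(1/(k+1),1/k)$ and equal to one on $Z_k$, with derivatives of order $l$ bounded by $C_lk^{2l}$. Let $A$ be the closed unit disc of $\R^2$, take $r=1$, and define
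\begin{equation}\label{data}
\begin{gathered}
b:=\Big(\sum_{k\geq k_0}\zeta_k(z)b_k(t,y),\ a,\ 0,\ 0\Big),\qquad f:=\sum_{k\geq k_0}\zeta_k(z)f_k(t,y,w),\\
\phi(x):=\sin y^{(1)},\qquad g(x,\theta):=\sum_{k\geq k_0}\zeta_k(z)g_k(p)-(\phi(x)-\theta)^2 .
\end{gathered}
\end{equation}
Only values $|\theta|\leq1$ occur, and we cut off the last term smoothly for $|\theta|>1$. This term, whose mean is minus the terminal variance of $\phi$, is the only interaction. We consider two sources of idiosyncratic randomness:
\begin{enumerate}[(I).]
\item $\sigma=0$ and $\mu=\rho\otimes\delta_0$, where $\rho\in\mathcal P_2(\R^m)$ has a density;
\item $\sigma(t)=\omega(t)\operatorname{diag}(I_m,0)$ and $\mu=\delta_0$.
\end{enumerate}

\begin{lemma}\label{lem smooth}
These data satisfy Assumption (A). If $\gamma=2$, they belong to $C^\infty_b$ in all their variables.
\end{lemma}
\begin{proof}
For each $l$, the $C^l$ norms of $\zeta_kb_k$ and $\zeta_kf_k$ are at most $C_l\ell_k(k^2/h_k)^{l+1}$. This is summable in $k$, because $1/3<1/2$. If $\gamma=2$, the $C^l$ norm of $\zeta_kg_k$ is at most $C_l\exp(-k^{2/3})(k^2/\ell_k)^l$, which is summable because $1/2<2/3$. If $\gamma=1$, the same bound with $l=1$ holds for its Lipschitz norm. Finally, the $i$-th term in \eqref{noise} has $C^l$ norm at most $C_l\varepsilon\,i^{2l+2}e^{-i^{1/4}}$.
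\end{proof}

\subsection{Estimates of the Costs}
We call minus the realized reward the \emph{cost}. It is a sum of nonnegative terms. Let
\[
\mathcal E_k:=\{z_{1/4}\in Z_k\},\qquad\mathfrak c_k:=\exp(-k^{2/3})\,2^{-\gamma k},
\]
and write $\PP_k$ and $\E_k$ for probability and expectation given $\mathcal E_k$. All the $b_{k'}$ and $f_{k'}$ vanish for $t\leq3/4$, and $z$ is constant after time $1/4$. Hence on $\mathcal E_k$ only the data of level $k$ and the variance act. Below, $k$ is large in terms of $m$, $\varepsilon$ and $\rho$.

In both cases (I) and (II), the position $p_1$ at time $1$ has a density, and depends neither on the control nor on $W^0$. Let $\bar p\in[0,1)^m$ be $p_1/\ell$ reduced modulo $\mathbb Z^m$, and let $\rho_k$ be its density. Then
\begin{equation}\label{equi}
\|\rho_k-1\|_{L^1}\longrightarrow0\quad\text{as }k\to\infty .
\end{equation}
Indeed, averaging the density of $p_1$ over the cubes of the lattice $\ell_k\mathbb Z^m$ changes it by $o(1)$ in $L^1$, and the averaged density is mapped to the uniform one.

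\begin{lemma}\label{lem challenge}
For large $k$ and $i\leq2L+1$, conditionally on $W^0$ up to time $t_{i-1}$, the challenge $c_i$ takes each value with probability at most $2/q$. Step $i$ fails to be clear with conditional probability at most $4k^{-2}$.
\end{lemma}
\begin{proof}
Conditionally, $w_{t_i}$ is Gaussian with standard deviation at least $\varepsilon e^{-i^{1/4}}$. This exceeds $qh$ for large $k$. The periodization with period $qh$ of a unimodal density is at most $1/(qh)$ plus the maximum of that density. Hence $w_{t_i}$ modulo $qh$ has a conditional density bounded by $2/(qh)$, which gives both claims.
\end{proof}

\noindent We say that a particle \emph{stays on the rails} if $\dist(y_t,\mathcal T_t)\leq h/50$ for all $t\in[1,2]$. Let $\bv_i$ be the vertex of $V_i$ nearest to $y_{t_i}$, with ties broken by the numbering.

\begin{lemma}\label{lem rails}
On $\mathcal E_k$, the following hold for every control:
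\begin{enumerate}[(1).]
\item a particle that does not stay on the rails pays at least $\ell h/400$;
\item a particle that stays on the rails satisfies
\[
p_T=p_1-\ell\sum_{i=1}^{2L+1}D_i(\bv_i),\qquad|y_T-y(\bv_{2L+1})|\leq h/50 .
\]
It pays at least $\ell$ if $(\bv_{i-1},\bv_i)\notin E_i(c_i)$ for some clear step $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1). Suppose that $\dist(y_t,\mathcal T_t)>h/50$ for some $t\in[1,2]$. The rails move at speed at most $1$, so $(t,y_t)$ is at distance at least $h/100$ from $\mathcal T$. Since $|\dot y|\leq1$, the point $(s,y_s)$ is at distance at least $h/200$ from $\mathcal T$ for $s\in[t-h/400,t]$. On this interval $\chi_{\mathcal T}(s,y_s)=1$.

(2). Consider step $i$. Along the axis that carries $V_{i-1}$, the points of $\mathcal T_t$ have coordinates $(1-\tau_i(t))h\,\#\bv$. While $\tau_i\leq\frac12$, these coordinates are at least $h/2$ apart for distinct $\bv$. By continuity, the particle stays within $h/50$ of the one with $\bv=\bv_{i-1}$. Likewise, while $\tau_i\geq\frac12$, its coordinate along the other axis stays within $h/50$ of $\tau_i(t)h\,\#\bv_i$.

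On $I_i^3$ both statements apply, so the nearest point of $\mathcal T_t$ is $\frac12(y(\bv_{i-1})+y(\bv_i))$. Hence $\chi_{\bv_{i-1}\bv_i}(y_t)=1$ there, and the other bumps of step $i$ vanish. Since $\omega_{I_i^3}$ has integral one and $w_t=w_{t_i}$ on $I_i^3$, we obtain the formula for $p_T$ and the cost of an illegal edge. After time $t_{2L+1}$ the rails are at rest and $h$ apart, which gives the bound on $y_T$.
\end{proof}

\begin{prop}[Cost of the Continuum]\label{prop sound}
There is $c_m>0$, depending only on $m$, such that for all large $k$ and every mean field control, the cost $\mathcal C$ of the representative particle satisfies $\E_k\mathcal C\geq c_m\mathfrak c_k$.
\end{prop}
\begin{proof}
{\bf Step 1. Good particles:}\\
Call the particle \emph{good} if it stays on the rails, uses a legal edge at every clear step, and satisfies
\[
|p_T/\ell|_{\mathbb T}<2^{-k}/8,\qquad|\phi(X_T)-\theta^\alpha_T|<h/8 .
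\]
By Lemma \ref{lem rails} and \eqref{Phi}, on $\mathcal E_k$ a particle that is not good pays at least
\[
\min\{\ell h/400,\ \mathfrak c_k/64,\ h^2/64\}=\mathfrak c_k/64
\]
for large $k$. It remains to bound $\PP_k(\text{not good})$ from below.
\\[4pt]
{\bf Step 2. Two particles in the same cube:}\\
Take two copies of $(\xi,U,W)$, jointly independent of $W^0$, as follows. First draw the cube $Q_\beta$ containing $\bar p$. Then draw the two copies independently from the conditional law given this cube. Each copy has the original law. We run both with the same control function and the same $W^0$, and mark the second by a prime. In particular, they share $\theta_T^\alpha$.

Rescale the common cube to $[0,1)^m$, and let $G$ be the event that, in these coordinates,
\[
\bar p\in[\tfrac14,\tfrac38]\times[\tfrac14,\tfrac34]^{m-1},\qquad
\bar p'\in[\tfrac58,\tfrac34]\times[\tfrac14,\tfrac34]^{m-1}.
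\]
If $\rho_k$ were uniform, $G$ would have probability $4^{-m-2}$. The joint density of $(\bar p,\bar p')$ differs from the one in the uniform case by at most $3\|\rho_k-1\|_{L^1}$ in $L^1$. By \eqref{equi}, $\PP_k(G)\to4^{-m-2}$.

Suppose that $G$ holds, all steps are clear, and both particles are good. Their paths are then legal. Let $\beta,e_0$ and $\beta',e_0'$ be their announcements. By Lemma \ref{lem rails},
\[
|\bar p-\pi(\beta,e_0)|_{\mathbb T}<2^{-k}/8,\qquad|\bar p'-\pi(\beta',e_0')|_{\mathbb T}<2^{-k}/8 .
\]
By the definition of $G$, both centres lie in the common cube, and they are distinct. Thus $\beta=\beta'$ and $e_0\neq e_0'$.

On the other hand, $|\sin y_T^{(1)}-\sin y_T^{\prime(1)}|<h/4$. If the final claims were different, then $y_T^{(1)}$ and $y_T^{\prime(1)}$ would be points of $[-1,1]$ at least $24h/25$ apart, which is impossible. Thus $e_L=e_L'$. By \eqref{update}, there is a round $j$ with
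\begin{equation}\label{collision}
e_{j-1}\neq e'_{j-1},\qquad e_{j-1}-e'_{j-1}+(s_j-s_j')(c_{2j+1}-\beta_j)=0 .
\end{equation}
{\bf Step 3. Distinct claims rarely merge:}\\
On the whole probability space, read $(e_{j-1},\beta_j,s_j)$ from $\bv_{2j}$, do the same for the second particle, and let $G_j$ be the event \eqref{collision}. These variables are determined by the two copies of $(\xi,U,W)$ and by $W^0$ up to time $t_{2j}$. Given them, \eqref{collision} holds for at most one value of $c_{2j+1}$. Lemma \ref{lem challenge} gives $\PP_k(G_j)\leq2/q$. By Step 2,
\[
\PP_k(G)\leq2\,\PP_k(\text{not good})+\frac{4(2L+1)}{k^2}+\frac{2L}{q}.
\]
Since $L=mk$ and $q\geq k^m$, the last two terms tend to zero. Hence $\PP_k(\text{not good})\geq4^{-m-3}$ for large $k$, uniformly in the control.
\end{proof}

\begin{prop}[Cost of a Sample]\label{prop complete}
Suppose that $kn\leq2^{mk}$, and start $n$ particles independently from $\mu$. Whatever control is used on $[0,1/4]$, the planner can continue it on $\mathcal E_k$ in such a way that
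\[
\E_k[-\Pi]\leq C\mathfrak c_k\big(k^{-1}+\|\rho_k-1\|_{L^1}\big).
\]
\end{prop}
\begin{proof}
All particles bring $y$ back to $0$ by time $1/2$ and wait there. At time $1$ the planner knows the points $\bar p^1,\ldots,\bar p^n$. Define a table $S:\{0,1\}^L\to\F$ as follows. If $Q_\beta$ is occupied, choose $S(\beta)$ so that $\pi(\beta,S(\beta))$ is within $2^{-k}/R$, in the maximum norm, of the occupant with the smallest index. Otherwise put $S(\beta)=0$. Extend $S$ to $\F^L$ by
\[
S(u_1,\ldots,u_L):=\sum_{\beta\in\{0,1\}^L}S(\beta)\prod_{j:\beta_j=1}u_j\prod_{j:\beta_j=0}(1-u_j).
\]
This extension is affine in each variable. A particle in $Q_\beta$ announces the bits of $\beta$ and uses the claims
\[
e_j:=S(c_3,c_5,\ldots,c_{2j+1},\beta_{j+1},\ldots,\beta_L),\qquad0\leq j\leq L .
\]
Its slope $s_j$ is that of the affine map $u\mapsto S(c_3,\ldots,c_{2j-1},u,\beta_{j+1},\ldots,\beta_L)$. Then \eqref{update} holds, so the path is legal. The vertex $\bv_i$ is known by the end of $I_i^1$, before the rails of step $i$ begin to move. The particle can therefore follow its rail exactly with an admissible control.

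The running cost vanishes, since $\chi^c(w_{t_i})=0$ for $c\neq c_i$. All particles end with the same claim $S(c_3,\ldots,c_{2L+1})$, so the empirical variance vanishes too. By \eqref{Phi}, the remaining cost of a particle is at most $C\mathfrak c_k$. It is at most $C\mathfrak c_k/R\leq C\mathfrak c_k/k$ if the particle is alone in its cube.

Write $a_\beta:=\int_{Q_\beta}\rho_k$. Treating separately the cubes with $a_\beta>2\cdot2^{-L}$, we bound the probability that a given particle is not alone by
\[
\sum_\beta a_\beta\min(1,na_\beta)\leq2n2^{-L}+2\|\rho_k-1\|_{L^1}\leq\frac2k+2\|\rho_k-1\|_{L^1}.\qedhere
\]
\end{proof}

\section{Convergence Rates}
\subsection{The Rate without Common Noise}
\begin{theorem}\label{thm free}
Suppose that Assumption (A) holds and $\sigma^0=0$. There is $C=C(K,T,d)$ such that for all $n\geq2$, $\ox\in\R^{dn}$ and $\mu\in\mathcal P_2(\R^d)$,
\[
|\ov_n(\ox)-v(\hmu^{\ox})|+|v_n(\mu)-v(\mu)|\leq C\sqrt{r/n}\,\log n .
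\]
If $b$ and $f$ do not depend on $\theta$, the factor $\log n$ can be omitted.
\end{theorem}
\begin{proof}
The values are bounded, so we may assume that $\delta_*=\sqrt{r/n}\leq c_0$. We use the notation of Section 4.
\\[4pt]
{\bf Part 1. Deterministic initial states:}\\
The lower bound for $\ov_n$ is Proposition \ref{prop easy}. For the upper bound, fix a control of the particle system and put
\[
\theta^*_t:=\hmu^{\ox}(\phi)+\frac1n\sum_{i=1}^n\int_0^t\mathcal L_s^{\hth_s,\alpha^i_s}\phi(X^i_s)\,ds .
\]
The paths of $\theta^*$ belong to $\Theta$. The difference $\hth-\theta^*$ is a martingale, and $\E\|\hth-\theta^*\|_\infty\leq Cn^{-1/2}$.

Let $\kappa=(\theta,\lambda)\in\mathcal K_*$. The supersolution inequality and the gradient bound give
\[
\big(\partial_t+\mathcal L_t^{\hth_t,a}\big)\widetilde u_\kappa+f(t,x,\hth_t,a)+\lambda_t\cdot\mathcal L_t^{\hth_t,a}\phi\leq C\iota\,|\hth_t-\theta_t| .
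\]
Apply It\^o's formula to $\widetilde u_\kappa(t,X_t^i)$ and average over $i$. Almost surely, for all $\kappa\in\mathcal K_*$ simultaneously,
\begin{equation}\label{pathwise}
\Pi+\int_0^T\lambda_t\cdot\dot\theta^*_t\,dt\leq\hmu^{\ox}\big(u_\kappa(0,\cdot)\big)+M_T^\kappa+C|\hth-\theta|_*+2\delta_* .
\end{equation}
We now argue for a fixed outcome. By \eqref{dual}, there is $\lambda^*\in\mathcal D$ with $\Psi(\theta^*,\lambda^*,\hmu^{\ox})\leq v(\hmu^{\ox})$. By \eqref{u kappa} and $\theta_0^*=\hmu^{\ox}(\phi)$, this inequality reads
\[
\hmu^{\ox}\big(u_{(\theta^*,\lambda^*)}(0,\cdot)\big)-\int_0^T\lambda^*_t\cdot\dot\theta_t^*\,dt\leq v(\hmu^{\ox}).
\]
Use \eqref{pathwise} with a point $\kappa\in\mathcal K_*$ within $\delta_*$ of $(\theta^*,\lambda^*)$. By \eqref{u kappa} again,
\[
\Pi\leq v(\hmu^{\ox})+\max_{\kappa\in\mathcal K_*}|M_T^\kappa|+C\|\hth-\theta^*\|_\infty+C\delta_* .
\]
Taking expectations and using Proposition \ref{prop chain}, we obtain $\ov_n(\ox)\leq v(\hmu^{\ox})+C\delta_*(\log n)^\iota$.
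\\[4pt]
{\bf Part 2. Independent initial states:}\\
By \eqref{entropy} and \eqref{u kappa}, the class $\{\psi_\kappa:\kappa\in\mathcal K\}$ satisfies $H(\delta)\leq Cr/\delta$ in the supremum norm. Lemma \ref{lem dudley} with $\delta_0=0$ and \eqref{dual lip} give $\E|v(\hmu^n)-v(\mu)|\leq C\sqrt{r/n}$. It remains to integrate the estimate of Part 1 with respect to $\mu^{\otimes n}$.
\end{proof}

\begin{remark}
The exponent $1/2$ cannot be improved. Take $d=r=1$, $b=f=0$, $\sigma=1$, $\phi=\sin$ and $g=\min(|\theta|,1)$. Then $v(\delta_0)=0$, while $\ov_n(0)$ has order $n^{-1/2}$ by the central limit theorem.
\end{remark}

\noindent Since $C$ does not depend on $r$, the theorem also applies to infinitely many moments.

\begin{corollary}
Suppose that $\sigma^0=0$ and that Assumption (A) holds with the space of square summable sequences in place of $\R^r$. Put $\varpi_r:=\sup_x(\sum_{l>r}\phi_l(x)^2)^{1/2}$. Then both errors in Theorem \ref{thm free} are at most
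\[
C\inf_{r\geq1}\big\{\varpi_r+\sqrt{r/n}\,\log n\big\}.
\]
\end{corollary}
\begin{proof}
Replace $\phi$ by its first $r$ components. By Gr\"onwall's inequality, this changes the expected reward of every control, in both problems, by at most $C\varpi_r$. Now apply Theorem \ref{thm free}.
\end{proof}

\noindent For instance, suppose that the coefficients are Lipschitz functions on $H^{-s}(\mathbb T^d)$ of the periodized law, with $s>d/2+3$. Keeping the Fourier modes of size at most $n^{1/(2s)}$ gives the rate $n^{-1/2+d/(4s)}\log n$. This is slower than the rate of \cite{DDJ}, but it requires neither ellipticity nor semiconcavity.

\subsection{The Rate with Common Noise}
\begin{theorem}\label{thm curse}
Let $m\geq3$, $\gamma\in\{1,2\}$ and $\varepsilon>0$. Consider the problem \eqref{noise}, \eqref{data} in dimension $m+4$, in either case (I) or case (II). It satisfies Assumption (A), with $C_b^\infty$ coefficients if $\gamma=2$. There is a constant $C$ such that, for all large $n$,
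\[
v_n(\mu)-v(\mu)\geq n^{-\gamma/m}\exp\big(-C(\log n)^{2/3}\big).
\]
In case (II), the left-hand side is $\ov_n(0)-v(\delta_0)$. For $\varepsilon=0$, the same coefficients give errors of at most $Cn^{-1/2}$, uniformly over all initial conditions.
\end{theorem}
\begin{proof}
The regularity of the coefficients is Lemma \ref{lem smooth}. The last assertion follows from Theorem \ref{thm free}, because $b$ and $f$ do not depend on $\theta$.

Let $k$ be the smallest positive integer with $2^{mk}\geq kn$. Then $k\to\infty$ as $n\to\infty$, and minimality gives $2^{m(k-1)}<kn$. Hence
\begin{equation}\label{k of n}
k\leq C\log n,\qquad2^{-\gamma k}\geq c\,(kn)^{-\gamma/m}.
\end{equation}
Let $\alpha$ be any mean field control, with cost $\mathcal C$. The planner lets particle $i$ use $\alpha$, with $(\xi^i,U^i,W^i)$ in place of $(\xi,U,W)$, until time $1/4$. At that time the planner knows whether $\mathcal E_k$ has occurred. If so, the planner switches to the control of Proposition \ref{prop complete}. If not, the particles continue with $\alpha$.

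The dynamics contain no interaction. Outside $\mathcal E_k$, each particle is therefore a copy of the representative one. Moreover,
\[
\frac1n\sum_{i=1}^n\big(\phi(X_T^i)-\hth_T\big)^2\leq\frac1n\sum_{i=1}^n\big(\phi(X_T^i)-\theta^\alpha_T\big)^2 .
\]
It follows that $\E[\Pi\,\mathbf 1_{\mathcal E_k^c}]\geq-\E[\mathcal C\,\mathbf 1_{\mathcal E_k^c}]$. Propositions \ref{prop sound} and \ref{prop complete} and \eqref{equi} now give, for all large $n$ and uniformly in $\alpha$,
\[
v_n(\mu)-J(\alpha)\geq\PP(\mathcal E_k)\big(\E_k\mathcal C-\E_k[-\Pi]\big)\geq\frac{c_m}{2}\,\PP(\mathcal E_k)\,\mathfrak c_k .
\]
The variable $z_{1/4}$ is a nondegenerate centred Gaussian, so $\PP(\mathcal E_k)\geq ck^{-2}$. Take the supremum over $\alpha$ and use \eqref{k of n}.
\end{proof}

\begin{remark}
In this example, the gap is also the value of central information. Suppose that each particle observes only its own data and $W^0$. The uniform mixture of the $n$ controls is a mean field control $\alpha$, and conditional independence gives
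\[
\E\Pi=J(\alpha)+\E(\hth_T-\theta^\alpha_T)^2\leq v(\mu)+1/n .
\]
Every decentralized policy therefore loses at least $n^{-\gamma/m-o(1)}$ against the planner.
\end{remark}

\subsection{Optimality of the Exponent}
The upper bound below rests on the entropy of convex functions, as do the corresponding bounds for empirical quadratic transport costs in \cite{CRLVP}.

\begin{theorem}\label{thm sharp}
Suppose that Assumption (A) holds with $\sigma=0$ and arbitrary $\sigma^0$. Let $\mu$ be supported in a bounded subset of an affine subspace of dimension $m$. Then, with constants independent of $n$:
\begin{enumerate}[(1).]
\item if $m\geq3$, then $|v_n(\mu)-v(\mu)|\leq Cn^{-1/m}$;
\item if $m\geq5$ and $b,f,g$ are bounded in $C^2_b$ as functions of $x$, uniformly in the other variables, then $|v_n(\mu)-v(\mu)|\leq Cn^{-2/m}$.
\end{enumerate}
Neither exponent can be improved. For the problem of Theorem \ref{thm curse} in case (I), with $m>2\gamma$ and $\rho$ compactly supported,
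\[
v_n(\mu)-v(\mu)=n^{-\gamma/m+o(1)} .
\]
\end{theorem}
\begin{proof}
Take for $\Theta$ the set of all flows. Proposition \ref{prop easy} and \eqref{dual lip} give
\[
-Cn^{-1/2}\leq v_n(\mu)-v(\mu)\leq\E\,v(\hmu^n)-v(\mu)\leq\E\sup_{\theta,\lambda}|\hmu^n(\psi_{\theta,\lambda})-\mu(\psi_{\theta,\lambda})| .
\]
The functions $\psi_{\theta,\lambda}$ are uniformly bounded and Lipschitz. In case (2), for a fixed control and a fixed flow, the state is twice differentiable in its initial value, with deterministic bounds on the derivatives. Hence $\psi_{\theta,\lambda}$ is a supremum of functions that are uniformly bounded in $C_b^2$, and $\psi_{\theta,\lambda}+C|x|^2$ is convex.

On an $m$-dimensional ball carrying $\mu$, this class therefore satisfies $H(\delta)\leq C\delta^{-m/\gamma}$, where $\gamma=1$ in case (1) and $\gamma=2$ in case (2). Since $m>2\gamma$, Lemma \ref{lem dudley} with $\delta_0$ of order $n^{-\gamma/m}$ gives the bound $Cn^{-\gamma/m}$. The last assertion follows by combining this with Theorem \ref{thm curse}.
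\end{proof}

\noindent The smooth approximations of \cite{BCEQTZ,CTQ,CGKPR} replace $\ov_n$ in \eqref{vn} by regularized kernels, which are uniformly bounded. Our last result shows that no choice of such kernels removes the dependence on the dimension.

\begin{corollary}\label{cor kernels}
Consider the problem of Theorem \ref{thm curse} with $\gamma=2$, $\sigma=0$ and $\varepsilon>0$. Let $F_n:\R^{dn}\to\R$ be Borel functions with $\sup_n\|F_n\|_\infty<\infty$. Then
\[
\sup_\nu\Big|v(\nu)-\int F_n\,d\nu^{\otimes n}\Big|\geq n^{-4/(m-2)-o(1)},
\]
where $\nu$ ranges over the probability measures on $[0,1]^m\times\{0\}$.
\end{corollary}
\begin{proof}
Denote the supremum by $a_n$, and let $\mu$ be uniform on $[0,1]^m\times\{0\}$. By Proposition \ref{prop easy} and Theorem \ref{thm curse},
\[
\E\,v(\hmu^N)-v(\mu)\geq v_N(\mu)-v(\mu)\geq N^{-2/m-o(1)} .
\]
Among $n$ indices drawn uniformly with replacement from $\{1,\ldots,N\}$, a repetition occurs with probability at most $n^2/N$. Without a repetition, the corresponding points have law $\mu^{\otimes n}$. Thus
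\[
\Big|\E\int F_n\,d(\hmu^N)^{\otimes n}-\int F_n\,d\mu^{\otimes n}\Big|\leq\frac{Cn^2}{N},
\]
and so $2a_n\geq N^{-2/m-o(1)}-Cn^2/N$. Take $N=\lceil n^\tau\rceil$ with $\tau>2m/(m-2)$. The last term is then negligible, and $a_n\geq n^{-2\tau/m-o(1)}$. Finally, let $\tau$ decrease to $2m/(m-2)$.
\end{proof}

\begin{remark}
The construction of Section 5 uses the absence of idiosyncratic noise during the protocol. It also uses a memory that moves at no cost, so its Hamiltonian is only Lipschitz in the gradient variable. Both features are allowed in \cite{CTQ}. We do not know whether the same loss can occur with a uniformly elliptic controlled volatility, nor whether the logarithm in Theorem \ref{thm free} is needed.
\end{remark}

\end{document}
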